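# Least squares model-assisted inference in randomized experiments is robust if and only if the working model is convex

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate adjustment in randomized experiments is meant to give valid confidence intervals however poorly the working model fits. Fitting that model by nonlinear least squares minimizes the estimated variance, and has been recommended for this reason. The supporting theory assumes that the fitted function settles down to a nonrandom one. In this paper, we determine the working models for which this assumption can be dropped. For bounded models with a finite entropy integral, the usual interval is asymptotically valid for all bounded, nondegenerate finite populations if and only if the set of adjustment functions is convex up to an intercept. The same characterization holds under cross-fitting with any fixed number of folds. Among smooth parametric models, only linear regressions with convex constraints qualify. The failure comes from nearly tied least squares solutions, and it can be severe. For the Poisson mean specification with a fixed number $d$ of covariates, we exhibit populations whose limiting coverage is exponentially small in $d$, including ones with no treatment effect on any unit. Least squares over the convex hull of a parametric model restores validity and never lengthens the interval. Finally, we show that least squares adjustment never increases the true asymptotic variance if and only if the models for the two arms are convex and are suitably scaled reflections of each other.

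## 1. Introduction

Following Neyman (1923) and Fisher (1935), a randomized experiment can be analyzed with the treatment assignment as the only source of randomness. A regression model is then just a device for gaining precision. Lin (2013) showed that a linear regression fitted in each arm has two properties under arbitrary misspecification: its confidence interval is asymptotically conservative, and it never increases the asymptotic variance. Guo and Basse (2023) extended the first property to nonlinear models, and Cohen and Fogarty (2024) recovered the second through an additional linear calibration.

Qu, Du and Li (2024) pointed out that the model-assisted estimator leaves the fitting criterion to the analyst, and that its estimated variance is smallest under nonlinear least squares. They therefore favor this criterion over maximum likelihood; see Rubin and van der Laan (2008) for a related proposal. Their theory assumes that the fitted parameter is consistent for a nonrandom sequence. Stability assumptions of this kind are standard, with or without cross-fitting (Guo and Basse 2023; Cohen and Fogarty 2024; Bannick et al. 2024; Lu et al. 2025; see also arXiv:2612.20424). When the fitting criterion is not convex, however, stability is a restriction on the unknown potential outcomes. We ask which working models give valid intervals without it.

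We first derive the limiting distribution of the studentized estimator when the population least squares problem has several solutions or near-solutions. The assignment then decides which solution is fitted, and this decision is correlated with the estimation error.

We then show that convexity of the working model is necessary and sufficient for validity, at every confidence level, with or without cross-fitting. Sufficiency follows from standard arguments, close to those of Guo and Basse (2023) for isotonic regression. The contribution is necessity, which requires no smoothness and no condition on the form of the nonconvexity. For the Poisson mean specification used by Qu et al. (2024), we also compute a limiting distribution exactly. It is centered a multiple of $\sqrt d$ standard errors away from the truth, where $d$ is the number of covariates.

Several ingredients have precedents. Freedman and Diaconis (1982) used symmetric populations with tied minimizers to make M-estimators inconsistent. Leeb and Pötscher (2005) explained how model selection destroys uniform validity in $N^{-1/2}$ neighborhoods of exceptional parameter values. Lee et al. (1998) and Mendelson (2008) used nonunique best approximations to show that nonconvex classes have slow prediction rates, and the former also proposed passing to the convex hull. These results do not settle the present question. Here the estimand does not depend on the selected fit, every fixed fit gives an unbiased estimator, and any distortion has to overcome a conservative variance estimator.

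We further characterize the working models that have Lin's second property. With a common model for both arms and unequal allocation, they are exactly the linear spaces. This argument is related to Phelps's (1957) characterization of convex sets by nonexpansive projections.

## 2. Notation and Framework

### 2.1. Potential outcomes and complete randomization

There are $N$ units. Unit $i$ has fixed real potential outcomes $Y_i(1),Y_i(0)$ and a fixed covariate $X_i\in\mathcal X$. A simple random sample of $n_1$ units is treated, and the other $n_0$ units are controls. Let $r_z=n_z/N$, and let $Y_i$ be the observed outcome.

We write $E_N$ for the average over all units and put $\|f\|_N^2=E_N(f_i^2)$. We write $E_N^z$ and $\mathrm{Var}_N^z$ for the sample mean and sample variance in arm $z$. The estimand is $\tau=E_N\{Y_i(1)-Y_i(0)\}$.

### 2.2. Model-assisted estimation by least squares

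A working model for arm $z$ is a nonempty set $\mathcal H_z$ of real functions on $\mathcal X$. Least squares with a free intercept selects
$$
\hat h_z\in\arg\min_{h\in\mathcal H_z}\mathrm{Var}_N^z\{Y_i-h(X_i)\},
$$
where ties may be broken in any way. The model-assisted estimator and its variance estimator are
$$
\begin{aligned}
\hat\tau&=E_N^1\{Y_i-\hat h_1(X_i)\}-E_N^0\{Y_i-\hat h_0(X_i)\}+E_N\{\hat h_1(X_i)-\hat h_0(X_i)\},\\
\hat V&=r_1^{-1}\mathrm{Var}_N^1\{Y_i-\hat h_1(X_i)\}+r_0^{-1}\mathrm{Var}_N^0\{Y_i-\hat h_0(X_i)\}.
\end{aligned}\tag{1}
$$
This is the procedure in Theorem 5 of Qu et al. (2024), on the difference scale. Let $c$ be the $1-\alpha/2$ standard Normal quantile. The interval $\hat\tau\pm c(\hat V/N)^{1/2}$ covers $\tau$ when $|t_N|\le c$, where
$$
t_N=\sqrt N(\hat\tau-\tau)/\hat V^{1/2}.
$$

We also consider cross-fitting with a fixed number $J\ge2$ of folds, taking $n_1$ and $n_0$ to be multiples of $J$. Each arm is split at random into $J$ equal parts, and fold $j$ consists of the two $j$th parts. For each $j$, we fit the two functions outside fold $j$ and evaluate (1) within fold $j$. Then $\hat\tau$ and $\hat V$ are the averages over the folds. We use $J=1$ to denote the procedure without splitting.

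## 3. Least Squares Adjustment under Randomization

### 3.1. Regularity conditions and robustness

Let $e_z(h)$ be the vector of residuals $Y_i(z)-h(X_i)$, centered to have population mean zero, and let $\sigma_z=\min_{h\in\mathcal H_z}\|e_z(h)\|_N$. We use one condition on the working models and one on the sequence of finite populations.

**Condition 1** (Working models). For $z=0,1$:

(i) the functions in $\mathcal H_z$ are uniformly bounded, and their restrictions to any finite $S\subset\mathcal X$ form a closed subset of $\mathbb R^S$;

(ii) $\int_0^1\sup_Q\{\log\mathcal N(\epsilon,\mathcal H_z,L_2(Q))\}^{1/2}\,d\epsilon<\infty$, where $\mathcal N$ is the covering number and $Q$ ranges over finitely supported distributions.

We call $\{h(\cdot\,;\theta):\theta\in\Theta\}$ a *Lipschitz model with $p$ parameters* if $\Theta\subset\mathbb R^p$ is compact, $h$ is bounded, and $h$ is Lipschitz in $\theta$ uniformly in $x$. Such a model has covering numbers of order $\epsilon^{-p}$ and satisfies Condition 1.

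**Condition 2** (Finite populations). As $N\to\infty$, the potential outcomes are uniformly bounded, $r_1$ is bounded away from $0$ and $1$, and $\sigma_1+\sigma_0$ is bounded away from $0$.

We call the interval *robust* if $\liminf\mathrm{pr}(|t_N|\le c)\ge1-\alpha$ along every sequence satisfying Condition 2. The sizes $N$ may run through any increasing sequence of integers.

### 3.2. Large-sample distribution with tied minimizers

Populations with finitely many types of units already show what can go wrong. Let $P$ be a distribution with positive rational probabilities on a finite set $\Omega$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(P)$. Let $X$, $Y(1)$, $Y(0)$, $b_1$ and $b_0$ be functions on $\Omega$, the last two with mean zero. The $N$th population contains $NP(\omega)$ units of type $\omega$, with
$$
X_i=X(\omega),\qquad Y_i(z)=Y(z)(\omega)+N^{-1/2}b_z(\omega).\tag{2}
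$$
We assume that $r_1$ has a limit in $(0,1)$. In limiting expressions, $r_z$ and $\sigma_z$ stand for their limits, and we assume $\sigma_1+\sigma_0>0$. Condition 2 then holds.

Among the centered versions of $Y(z)-h(X)$, $h\in\mathcal H_z$, let $\mathcal E_z$ be the set of those with the smallest norm, which is $\sigma_z$. The perturbation $b_z$ turns exact ties within $\mathcal E_z$ into near ties.

Let $G$ be a centered Gaussian linear functional with $\mathrm{Cov}\{G(f),G(g)\}=\mathrm{Cov}_P(f,g)$. Put $\kappa_1=(r_0/r_1)^{1/2}$ and $\kappa_0=-(r_1/r_0)^{1/2}$, and define
$$
T=\frac{G(r_0\hat e_1+r_1\hat e_0)}{(r_0\sigma_1^2+r_1\sigma_0^2)^{1/2}},\qquad
\hat e_z\in\arg\min_{e\in\mathcal E_z}\{\kappa_zG(e^2)+2\langle b_z,e\rangle\}.\tag{3}
$$
Let $T_-$ and $T_+$ be the smallest and largest values of $T$ over the choices of minimizers.

**Theorem 1.** Under Condition 1, with $J=1$ and the populations in (2), for every real $t$,
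$$
\liminf\mathrm{pr}(t_N>t)\ge\mathrm{pr}(T_->t),\qquad
\liminf\mathrm{pr}(t_N<t)\ge\mathrm{pr}(T_+<t).
$$
In particular, if $T_-=T_+$ almost surely, then $t_N$ converges in distribution to $T$.

When both $\mathcal E_z$ are singletons, $T$ is centered Normal with variance at most one, in agreement with existing theory. Otherwise the same $G$ both selects the residual and evaluates it. For example, suppose that $\mathcal E_1=\{e,e'\}$ with $e^2\ne e'^2$, that $b_1=0$, and that $\mathcal E_0$ is a singleton. The numerator of $T$ then has mean
$$
-r_0\,\frac{\mathrm{Cov}_P(e-e',\,e^2-e'^2)}{\{2\pi\,\mathrm{Var}_P(e^2-e'^2)\}^{1/2}}.
$$
The estimator remains consistent, but it can have an asymptotic bias of the same order as its standard error.

## 4. Validity of Confidence Intervals

### 4.1. General working models: necessity and sufficiency of convexity

For finite $S\subset\mathcal X$, let $\mathcal H_z(S)\subset\mathbb R^S$ consist of the restrictions to $S$ of the functions $h+a$, with $h\in\mathcal H_z$ and $a\in\mathbb R$. We say that $\mathcal H_z$ is *convex up to an intercept* if $\mathcal H_z(S)$ is convex for every finite $S$. This is a property of the set of functions, and is unrelated to convexity of the parameter space or of a log-likelihood.

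**Theorem 2.** Assume Condition 1, and fix $\alpha\in(0,1)$ and $J\ge1$.

(i) If $\mathcal H_1$ and $\mathcal H_0$ are both convex up to an intercept, then the interval is robust.

(ii) Otherwise, for every $r\in(0,1)$, there is a sequence of populations satisfying Condition 2, with $r_1\to r$ and $\tau=0$, along which $\limsup\mathrm{pr}(|t_N|\le c)<1-\alpha$.

Nonconvexity always produces a tie for some outcomes, but a tie need not cause undercoverage. The bias in §3.2 may vanish, and the conservativeness of $\hat V$ may absorb it. The proof of (ii) therefore adds a large heteroscedastic noise to both potential outcomes, which makes $\hat V$ nearly exact. It then arranges for the fit to switch between tied solutions as $t_N$ approaches or passes a critical value.

The construction uses real-valued outcomes, and we make no claim of necessity when the outcomes are confined to a given set such as $\{0,1\}$. The resulting loss of coverage may also be small. In §4.2 we show that it can be large for a standard model.

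**Corollary 1.** Under Condition 1, suppose that the interval is robust and that $\mathcal H_z$ is a Lipschitz model with $p$ parameters. Then there are functions $f_0,\ldots,f_p$ such that every $h\in\mathcal H_z$ equals $f_0$ plus a linear combination of $1,f_1,\ldots,f_p$.

Thus a robust parametric model is a reparametrized linear regression with an offset and convex constraints. The Poisson and logistic mean specifications span infinite-dimensional spaces when a covariate ranges over an interval and $\Theta$ has an interior point. Neither is robust when fitted by least squares, even with one covariate and with cross-fitting.

### 4.2. Poisson mean specification: the size of the failure

Fix $d\ge1$. In both arms, use $h(x;\theta)=\exp(\theta_0+\beta^\top x)$ with $\theta=(\theta_0,\beta)$ in any compact set containing $[-3,3]^{d+1}$.

The population has $d$ groups of equal size. Within each group, a score $W$ takes the values $-2,-1,0,1,2$ in the proportions
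$$
1:4:62:4:1 .
$$
For a unit in group $l$, the covariate $X\in\mathbb R^d$ has $l$th coordinate $W$ and all other coordinates zero. The treatment potential outcome is the count $Y(1)=|W|$.

With $\zeta_0,\ldots,\zeta_d$ independent standard Normal variables, define
$$
T_{d,\gamma}=\frac{1}{\sqrt{2014}}\Big\{(1484+\gamma^2)^{1/2}\zeta_0-\frac{23\gamma}{\sqrt d}\sum_{l=1}^d|\zeta_l|\Big\}.
$$

**Theorem 3.** Let $J=1$, and let $N\to\infty$ through multiples of $72d$, with $r_1$ having a limit in $(0,1)$.

(i) If $Y(0)=Y(1)$ for every unit, then $t_N$ converges in distribution to $T_{d,\,r_0-r_1}$.

(ii) If $Y(0)=0$ for every unit, then $t_N$ converges in distribution to $r_0^{1/2}T_{d,1}$.

Put $\gamma=r_0-r_1$ in case (i) and $\gamma=r_0^{1/2}$ in case (ii). The limit has mean
$$
\mu_d=-23\gamma\{d/(1007\pi)\}^{1/2}\approx-0.409\,\gamma\sqrt d .
$$
When $|\mu_d|>c$, the limiting coverage is at most $\exp\{-(|\mu_d|-c)^2/2\}$.

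By (i), at any unequal allocation, the Wald test can reject a true sharp null hypothesis with limiting probability arbitrarily close to one. By (ii), equal allocation does not protect the interval: with $d=50$, the limit of $t_N$ has mean $-2.04$. Because $d$ is fixed as $N\to\infty$, this is not a high-dimensional effect, and more data do not remove it.

The mechanism is simple. In each group, an increasing and a decreasing exponential curve fit the V-shaped outcomes equally well. The assignment makes $d$ such choices, and each biases the estimator in the same direction.

This does not contradict the theorems of Qu et al. (2024), because their consistency condition fails here. Poisson maximum likelihood has the unique population solution $\beta=0$ in this example, so their theory does justify the likelihood-based interval. Validity is lost by switching to the criterion that minimizes the estimated variance.

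Cross-fitting prevents a drift of this size, as noted after Lemma A2. By Theorem 2, it does not restore the nominal level.

### 4.3. Least squares over the convex hull

Theorem 2 suggests enlarging the working model.

**Corollary 2.** Let $\mathcal H_1$ and $\mathcal H_0$ be Lipschitz models, and replace each by the closure of its convex hull in the supremum norm. The resulting interval is robust for every $J\ge1$. For $J=1$, it is no longer than the original interval under any assignment.

For the Poisson specification, this means fitting a mixture of exponential curves. If two residuals $e\ne e'$ tie in the original model, then their average is available in the hull and has squared norm $\sigma_z^2-\|e-e'\|^2/4$. Hence, whenever a tie occurs in Theorem 1, the robust interval is also strictly shorter in the limit.

## 5. Precision Relative to the Unadjusted Estimator

Qu et al. (2024) note that least squares adjustment is non-inferior in estimated precision if the working models contain constant functions. We now consider true precision.

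Fix $r_1\in(0,1)$. Consider any finite population whose centered least squares residuals $e_1$ and $e_0$ are unique, and let $y_1$ and $y_0$ be its centered potential outcome vectors. The asymptotic variances of the adjusted and unadjusted estimators are
$$
V=\frac{\|r_0e_1+r_1e_0\|_N^2}{r_1r_0},\qquad
V_{\rm un}=\frac{\|r_0y_1+r_1y_0\|_N^2}{r_1r_0}.
$$
Up to the factor $N/(N-1)$, these are the variances in Theorem 3 of Qu et al. (2024). The next theorem allows unbounded models.

**Theorem 4.** Suppose that $\mathcal H_1(S)$ and $\mathcal H_0(S)$ are closed for every finite $S$. Then $V\le V_{\rm un}$ for every such population if and only if, for every finite $S$, both sets are convex and
$$
r_0\,\mathcal H_1(S)=-r_1\,\mathcal H_0(S).\tag{4}
$$
If this fails, then for every $C$ there is such a population with $V>CV_{\rm un}$.

When $\mathcal H_1=\mathcal H_0$, the condition says that each $\mathcal H_1(S)$ is convex and symmetric about zero if $r_1=1/2$, and is a linear space if $r_1\ne1/2$.

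Bounded increasing regression in both arms is therefore robust, but it can inflate the variance. Linear regression with bounded covariates under the constraints $\|\beta_z\|_1\le r_zB$ has both guarantees, for any $B>0$. The radii must be proportional to the arm sizes for (4) to hold.

## Supplementary material

The supplementary material, which follows the references, contains the proofs of all theorems and corollaries and the extension of Theorem 1 to cross-fitting.

---

# Supplementary Material

Appendix A1 gives two lemmas and proves Theorem 1. Appendix A2 proves Theorem 2, and Appendix A3 proves its corollaries. Appendices A4 and A5 prove Theorems 3 and 4.

## A1. Technical lemmas and proof of Theorem 1

### A1.1. Notation and lemmas

For a set $A$ of units, let $\mathbb S_A(f)=\sqrt N\{|A|^{-1}\sum_{i\in A}f_i-E_N(f_i)\}$. If $E_N(e_i)=0$, the variance of $e$ over $A$, with divisor $|A|$, equals
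$$
\|e\|_N^2+N^{-1/2}\mathbb S_A(e^2)-N^{-1}\{\mathbb S_A(e)\}^2.\tag{A1}
$$

Let $A_{zj}$ be the part of arm $z$ in fold $j$. Let $B_{zj}$ be the corresponding training set, and $\hat h_{zj}$ the function fitted on it. For $J=1$, both sets are the whole arm. Define
$$
\mathbb G_j=(r_1r_0/J)^{1/2}(\mathbb S_{A_{1j}}-\mathbb S_{A_{0j}}),\qquad \mathbb H_{zj}=\mathbb S_{B_{zj}}.
$$
We have $E_N^1-E_N=r_0(E_N^1-E_N^0)$ and $E_N^0-E_N=-r_1(E_N^1-E_N^0)$, and likewise within each fold. Substitution in (1) gives the exact identity
$$
t_N=\frac{J^{-1/2}\sum_{j=1}^J\mathbb G_j\{r_0e_1(\hat h_{1j})+r_1e_0(\hat h_{0j})\}}{(r_1r_0\hat V)^{1/2}}.\tag{A2}
$$

**Lemma A1.** Assume Conditions 1 and 2. Let $A$ be a simple random sample with $|A|/N$ bounded away from zero. Then $\sup_h|\mathbb S_A\{e_z(h)\}|$ and $\sup_h|\mathbb S_A\{e_z(h)^2\}|$ are $O_{\rm pr}(1)$. Moreover, for any $\delta_N\to0$,
$$
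\sup\big\{|\mathbb S_A\{e_z(h)-e_z(h')\}|:\|e_z(h)-e_z(h')\|_N\le\delta_N\big\}=o_{\rm pr}(1).
$$

Now consider the populations in (2). The sets $A_{zj}$ form a completely randomized experiment with $2J$ arms. By the finite population central limit theorem (Li and Ding 2017, Theorem 5), applied to the type indicators, the functionals $\mathbb G_j$ and $\mathbb H_{zj}$ converge jointly to centered Gaussian linear functionals $G_j$ and $H_{zj}$.

Suppose that $A$ and $B$ are unions of the $A_{zj}$, and that $A$, $B$ and $A\cap B$ contain limiting fractions $\pi_A$, $\pi_B$ and $\pi_{AB}$ of the units. The limiting covariance of $\mathbb S_A(f)$ and $\mathbb S_B(g)$ is $\{\pi_{AB}/(\pi_A\pi_B)-1\}\mathrm{Cov}_P(f,g)$. This yields four facts.

(a) The $G_j$ are independent. Each of them, and also $G=J^{-1/2}\sum_jG_j$, has covariance $\mathrm{Cov}_P$.

(b) If $J=1$, then $H_{z1}=\kappa_zG$.

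(c) If $J\ge2$, then $(H_{1j},H_{0j})$ is independent of $G_j$, and
$$
\mathrm{Cov}\{H_{1j}(f),G(g)\}=\kappa_1\mathrm{Cov}_P(f,g),\qquad
\mathrm{Cov}\{H_{1j}(f),H_{1j}(g)\}=\lambda^2\mathrm{Cov}_P(f,g),
$$
where $\lambda^2=J/\{(J-1)r_1\}-1>\kappa_1^2$.

(d) The values of all these functionals on one family of functions are independent of their values on any family uncorrelated with it under $P$.

**Lemma A2.** Theorem 1 holds for every $J\ge1$, with (3) replaced by
$$
T=\frac{J^{-1/2}\sum_jG_j(r_0\hat e_{1j}+r_1\hat e_{0j})}{(r_0\sigma_1^2+r_1\sigma_0^2)^{1/2}},\qquad
\hat e_{zj}\in\arg\min_{e\in\mathcal E_z}\{H_{zj}(e^2)+2\langle b_z,e\rangle\}.
$$

By (b), Theorem 1 is the case $J=1$ of Lemma A2. If $J\ge2$ and the minimizers are unique, then by (c) each $G_j$ is evaluated at an argument independent of it. In that case $T$ has mean zero and variance at most $J$.

### A1.2. Proofs of the lemmas

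*Proof of Lemma A1.* The sampling indicators $I_i$ are negatively associated (Joag-Dev and Proschan 1983). Hence $E\exp(\sum_if_iI_i)\le\prod_iE\exp(f_iI_i)$ whenever the $f_i$ have a common sign. For general $f$, split it into positive and negative parts, and apply the Cauchy–Schwarz inequality and Hoeffding's lemma. This gives
$$
E\exp\Big\{\sum_if_i(I_i-|A|/N)\Big\}\le\exp\Big(\sum_if_i^2/4\Big).
$$
Thus $\mathbb S_A$ is sub-Gaussian for $\|\cdot\|_N$, with a constant that does not depend on $N$.

Dudley's inequality (van der Vaart and Wellner 1996, Corollary 2.2.8) now bounds the expected supremum of its increments, over pairs in a class $\mathcal F$ at distance at most $\delta$, by a constant times
$$
\int_0^\delta\{\log\mathcal N(\epsilon/2,\mathcal F,\|\cdot\|_N)\}^{1/2}\,d\epsilon .
$$
The maps $h\mapsto e_z(h)$ and $h\mapsto e_z(h)^2$ are bounded and Lipschitz for $\|\cdot\|_N$, uniformly in $N$. Condition 1(ii) gives all the assertions. ∎

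*Proof of Lemma A2.* The largest and smallest values of $t_N$ over all least squares solutions depend only on the type counts in the sets $A_{zj}$. By Skorokhod's representation, we may assume that the standardized counts converge almost surely. Fix a point at which they converge.

The centered residuals in the $N$th population are $e+N^{-1/2}b_z$. Here $e$ ranges over the compact set of centered versions of $Y(z)-h(X)$. By (A1), the fitting criterion is, uniformly in $e$,
$$
\|e\|^2+N^{-1/2}C(e)+o(N^{-1/2}),\qquad C(e)=H_{zj}(e^2)+2\langle b_z,e\rangle .
$$
Let $e_N$ be a minimizer, and take any $e\in\mathcal E_z$. Then
$$
\sqrt N(\|e_N\|^2-\sigma_z^2)+C(e_N)\le C(e)+o(1).
$$
The first term is nonnegative, and $C$ is bounded and continuous. Hence every limit point of $e_N$ lies in $\mathcal E_z$ and minimizes $C$ there.

By (A1) again, $r_1r_0\hat V\to r_0\sigma_1^2+r_1\sigma_0^2$. Therefore (A2) gives $T_-\le\liminf t_N\le\limsup t_N\le T_+$. Fatou's lemma completes the proof. ∎

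## A2. Proof of Theorem 2

### A2.1. Sufficiency

The set $\{e_z(h):h\in\mathcal H_z\}$ is compact and convex. Its element $e_z^*$ of smallest norm therefore satisfies
$$
\|e_z(h)-e_z^*\|_N^2\le\|e_z(h)\|_N^2-\sigma_z^2\qquad(h\in\mathcal H_z).
$$
By (A1) and Lemma A1, the fitting criterion differs from $\|e_z(h)\|_N^2$ by $O_{\rm pr}(N^{-1/2})$, uniformly in $h$. Hence $\|e_z(\hat h_{zj})-e_z^*\|_N=O_{\rm pr}(N^{-1/4})$, and $r_1r_0\hat V=r_0\sigma_1^2+r_1\sigma_0^2+o_{\rm pr}(1)$.

Apply Lemma A1 with $\delta_N=N^{-1/8}$ to the numerator of (A2). It becomes
$$
(Nr_1r_0)^{1/2}(E_N^1-E_N^0)(r_0e_1^*+r_1e_0^*)+o_{\rm pr}(1).
$$
The leading term is a standardized sample mean of bounded, nonrandom values. It has mean zero and variance $\|r_0e_1^*+r_1e_0^*\|_N^2+o(1)$, which is at most $r_0\sigma_1^2+r_1\sigma_0^2+o(1)$.

Pass to any subsequence along which $r_1$, $\sigma_1$, $\sigma_0$ and this variance converge. Then $t_N$ converges to a centered Normal distribution with variance at most one. This follows from the finite population central limit theorem, or from Chebyshev's inequality if the limiting variance is zero. Part (i) follows. ∎

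### A2.2. Necessity: a common construction

We use two standard facts about Euclidean spaces.

**(F1)** If a nonempty closed set is not convex, then some point has at least two nearest points in it. This is the Bunt–Motzkin theorem; see Deutsch (2001, Chapter 12).

**(F2)** If $R$ is continuous on a compact set, then $R(a)+\langle w,a\rangle$ has a unique minimizer on that set for Lebesgue almost every $w$. Indeed, the minimum is a concave function of $w$, so it is differentiable almost everywhere, and every minimizer is a supergradient. The same argument shows that almost every point has a unique nearest point in a given nonempty closed set.

By exchanging the arms, assume that $\mathcal H_1(S)$ is not convex for some $S$ with $k$ elements. Let $P$ be the uniform distribution of $(X,\xi)$ on $S\times\{-1,1\}$. Let $\mathbb V$ be the space of centered functions of $X$, and let $K_z\subset\mathbb V$ be the compact set of centered restrictions of functions in $\mathcal H_z$.

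By (F1), some $m\in\mathbb V$ has several nearest points in $K_1$. Define
$$
\mathcal A=\{m-h:h\text{ is a nearest point to }m\text{ in }K_1\}.
$$
This set is compact, and its elements have a common norm $\varrho$. Choose $x_0\in S$ at which two of them differ, and put
$$
f=k\,1\{X=x_0\}-1,\qquad \varepsilon_0=\sqrt k\,\xi\,1\{X=x_0\}.
$$
Then $\|\varepsilon_0\|=1$, and $\langle f,a\rangle=a(x_0)$ for all $a\in\mathbb V$.

Let $\mathcal A^+$ and $\mathcal A^-$ be the subsets of $\mathcal A$ on which $a(x_0)$ is largest and smallest. By (F2), there is a $w\in\mathbb V$ such that $\langle w,a\rangle$ has unique minimizers $a^+$ on $\mathcal A^+$ and $a^-$ on $\mathcal A^-$. Note that $a^+(x_0)>a^-(x_0)$.

**Lemma A3.** Suppose that $B_n\to\infty$, that $A_n/B_n\to\infty$, and that the functions $R_n$ are uniformly bounded on $\mathcal A$. Then any minimizers over $\mathcal A$ of $\mp A_na(x_0)+B_n\langle w,a\rangle+R_n(a)$ converge to $a^\pm$.

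*Proof.* Take the upper sign; the other case is symmetric. Comparing a minimizer $a_n$ with $a^+$ gives
$$
A_n\{a^+(x_0)-a_n(x_0)\}+B_n\langle w,a_n-a^+\rangle\le O(1),
$$
where the first term is nonnegative. Dividing by $A_n$ shows that every limit point lies in $\mathcal A^+$. Dividing by $B_n$ shows that it minimizes $\langle w,\cdot\rangle$ there. ∎

We now define the populations. Take $s>0$, $g\in\mathbb V$, and a function $\varepsilon=\xi\,\upsilon(X)$ with $\|\varepsilon\|=1$. Let $h^*$ maximize $\langle g,h\rangle$ over $K_0$. In (2), set $b_0=0$, take $b_1\in\mathbb V$, and let
$$
Y(1)=m+s\varepsilon,\qquad Y(0)=h^*+g+s\varepsilon.\tag{A3}
$$
All terms are centered, so $\tau=0$. Let $N$ run through the multiples of $2kJ$, with $n_1$ a multiple of $J$ and $r_1\to r$.

For $h\in K_0$, we have $\|h^*+g-h\|^2\ge\|g\|^2+\|h^*-h\|^2$. Since $\varepsilon$ is orthogonal to $\mathbb V$, it follows that
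$$
\mathcal E_1=\{a+s\varepsilon:a\in\mathcal A\},\qquad \mathcal E_0=\{g+s\varepsilon\}.
$$
Put $U=G(\varepsilon)$, a standard Normal variable. The statistic in Lemma A2 is
$$
T=\frac{sU+J^{-1/2}\sum_jG_j(r_0\hat a_j+r_1g)}{(s^2+r_0\varrho^2+r_1\|g\|^2)^{1/2}},\tag{A4}
$$
where
$$
\hat a_j\in\arg\min_{a\in\mathcal A}\big\{\tfrac12H_{1j}(a^2)+sH_{1j}(\varepsilon a)+\langle b_1,a\rangle\big\}.\tag{A5}
$$
By Lemma A2, it suffices to find $s$, $g$, $\varepsilon$ and $b_1$ for which
$$
\mathrm{pr}(T_->c)+\mathrm{pr}(T_+<-c)>\alpha.\tag{A6}
$$

Below, $\phi$ is the standard Normal density. We write $\mathcal G$ for the $\sigma$-field generated by the values of all the Gaussian functionals at functions of $X$. By (d), their values at functions of the form $\xi\,\psi(X)$ are independent of $\mathcal G$.

### A2.3. Necessity without cross-fitting

Let $J=1$ and $L=s^{1/4}$, and choose
$$
\varepsilon=\varepsilon_0,\qquad g=Lf,\qquad b_1=\kappa_1(L^{1/2}w-scf).
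$$
We have $\varepsilon_0a=a(x_0)\varepsilon_0$ and $H_{11}=\kappa_1G$. Hence $\hat a=\hat a_1$ minimizes
$$
s(U-c)\,a(x_0)+L^{1/2}\langle w,a\rangle+\tfrac12G(a^2).\tag{A7}
$$
With $F=r_1G(f)$, equation (A4) reads
$$
T=\frac{sU+LF+r_0G(\hat a)}{s+\delta_s},
$$
where $\delta_s$ is nonrandom and $\delta_s=O(L^2/s)\to0$ as $s\to\infty$.

First consider the upper tail. Change variables from $U$ to $v=sU+LF-cs$. Given $\mathcal G$, the variable $v$ has density $s^{-1}\phi\{c+(v-LF)/s\}$. Let $D_s(v)$ be the smallest value of $r_0G(\hat a)$ over the minimizers of (A7). Then
$$
\begin{aligned}
&s\{\mathrm{pr}(T_->c)-\mathrm{pr}(sU+LF>cs)\}\\
&\qquad=E\int\big[1\{v+D_s(v)>c\delta_s\}-1\{v>0\}\big]\,\phi\Big(c+\frac{v-LF}{s}\Big)\,dv .
\end{aligned}
$$
For large $s$, the integrand is dominated by $1\{|v|\le1+\max_{a\in\mathcal A}|G(a)|\}$, which is integrable.

In (A7), the coefficient of $a(x_0)$ is $v-LF$. For fixed $v$, Lemma A3 shows that all minimizers converge to $a^+$ when $F>0$, and to $a^-$ when $F<0$. Also, $\int[1\{v+D>0\}-1\{v>0\}]\,dv=D$ for every real $D$. By dominated convergence, the last display tends to
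$$
\phi(c)\,r_0\,E\big[G(a^+)1\{F>0\}+G(a^-)1\{F<0\}\big]
=\phi(c)\,r_0\,\frac{a^+(x_0)-a^-(x_0)}{\sqrt{2\pi}\,\|f\|}=:\Delta>0 .
$$
The equality uses $\mathrm{Cov}\{G(a),G(f)\}=a(x_0)$.

Second, consider the lower tail, and put $v=sU+LF+cs$. The coefficient of $a(x_0)$ in (A7) is now $v-LF-2cs$. By Lemma A3, all minimizers converge to $a^+$, whatever the value of $F$. The same argument gives
$$
s\{\mathrm{pr}(T_+<-c)-\mathrm{pr}(sU+LF<-cs)\}\to-\phi(c)\,r_0\,E\{G(a^+)\}=0 .
$$

Finally, $sU+LF$ is centered Normal with variance at least $s^2$, so $\mathrm{pr}(|sU+LF|>cs)\ge\alpha$. The left side of (A6) is therefore at least $\alpha+\Delta/s+o(1/s)$. Any sufficiently large fixed $s$ gives (A6). ∎

### A2.4. Necessity with cross-fitting

Let $J\ge2$. Choose $g=a^+$ and $b_1=sb$. We specify $b\in\mathbb V$ and a strictly positive $\upsilon$ at the end; neither depends on $s$.

Define $\Xi_j\in\mathbb V$ by $\langle\Xi_j,a\rangle=H_{1j}(\varepsilon a)$ for all $a\in\mathbb V$, and let $\mathcal F$ be generated by $\Xi_1,\ldots,\Xi_J$. Each $\Xi_j$ is a nondegenerate Gaussian vector independent of $\mathcal G$. By (F2), the minimizer $\hat a_j$ in (A5) is almost surely unique. As $s\to\infty$, it converges almost surely to the unique minimizer $\tilde a_j$ of $\langle\Xi_j+b,a\rangle$ over $\mathcal A$. We have
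$$
T=\frac{sU+D_s}{(s^2+\varrho^2)^{1/2}},\qquad D_s=J^{-1/2}\sum_jG_j(r_0\hat a_j+r_1a^+).
$$

First, we record three properties.

1. The variable $D_s$ is determined by $\mathcal F$ and $\mathcal G$. It is bounded, uniformly in $s$, by a variable with finite moments of all orders.
2. We have $E(D_s\mid\mathcal F)=0$. Indeed, by (c) and (d), the restriction of $G_j$ to $\mathbb V$ is independent of $(\mathcal F,\hat a_j)$.
3. Given $\mathcal F$ and $\mathcal G$, the variable $U$ is Normal with an $\mathcal F$-measurable mean $M$ and a constant variance $\nu^2>0$. To see that $\nu>0$, note that $\varepsilon$ is not in the space $\varepsilon\mathbb V=\{\varepsilon a:a\in\mathbb V\}$. Its component orthogonal to that space contributes an independent Normal term to $U$.

Second, we expand the rejection probability. For a standard Normal $\zeta$, define
$$
\chi(\mu,\nu)=\frac{\partial^2}{\partial\mu^2}\,\mathrm{pr}(|\mu+\nu\zeta|>c)
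=\frac{c-\mu}{\nu^3}\,\phi\Big(\frac{c-\mu}{\nu}\Big)+\frac{c+\mu}{\nu^3}\,\phi\Big(\frac{c+\mu}{\nu}\Big).
$$
Since $x\phi(x)$ decreases on $[1,\infty)$,
$$
\chi(\mu,\nu)<0\quad\text{whenever }\mu>c+\nu.\tag{A8}
$$

Let $\psi_s(\mu)=\mathrm{pr}\{|\mu+\nu\zeta|>c(1+\varrho^2/s^2)^{1/2}\}$. Then $\mathrm{pr}(|T|>c)=E\psi_s(M+D_s/s)$. Replacing $D_s$ by an independent centered Normal variable with variance $\varrho^2$ makes this expectation exactly $\alpha$.

Expand both expectations around $M$. The first-order terms vanish, and $\psi_s'''$ is bounded uniformly in $s$. Hence
$$
\mathrm{pr}(|T|>c)-\alpha=\frac1{2s^2}E\{\psi_s''(M)(D_s^2-\varrho^2)\}+O(s^{-3}).
$$
The $\tilde a_j$ are $\mathcal F$-measurable. Given $\mathcal F$, the almost sure limit of $D_s$ therefore has second moment
$$
J^{-1}\sum_j\|r_0\tilde a_j+r_1a^+\|^2=\varrho^2-\frac{r_1r_0}{J}\sum_j\|\tilde a_j-a^+\|^2 .
$$
Dominated convergence gives
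$$
s^2\{\mathrm{pr}(|T|>c)-\alpha\}\to-\frac{r_1r_0}{2J}\sum_jI_j,\qquad
I_j=E\{\chi(M,\nu)\|\tilde a_j-a^+\|^2\}.\tag{A9}
$$

Third, we simplify $I_j$. It is the second derivative at $\mu=0$ of $E[1\{|U+\mu|>c\}\|\tilde a_j-a^+\|^2]$. Since $\tilde a_j$ depends only on $\Xi_j$, we may condition on $\Xi_j$ instead of $\mathcal F$. Let $\Pi$ be the orthogonal projection onto $\varepsilon\mathbb V$. By (c), $U$ given $\Xi_j$ is Normal with mean and variance
$$
M_j=\kappa_1\lambda^{-2}H_{1j}(\Pi\varepsilon),\qquad
\nu_j^2=1-\kappa_1^2\lambda^{-2}\|\Pi\varepsilon\|^2 .
$$
In particular, $\nu_j^2\ge\nu_0^2:=1-\kappa_1^2\lambda^{-2}>0$. Thus $I_j=E\{\chi(M_j,\nu_j)\|\tilde a_j-a^+\|^2\}$.

Finally, we choose $\upsilon$ and $b$. For small $\eta>0$, let $\upsilon(x)=\eta$ for $x\ne x_0$, and let $\upsilon(x_0)=\{k-(k-1)\eta^2\}^{1/2}$. Put
$$
t_0=(c+1)\lambda^2/\kappa_1,\qquad b=-t_0f+\eta^{1/2}w .
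$$
As $\eta\to0$, we have $\|\varepsilon-\varepsilon_0\|=O(\eta)$. We also have $\Pi\varepsilon\to\varepsilon_0$, because $\varepsilon f/f(x_0)$ lies in $\varepsilon\mathbb V$ and is within $O(\eta)$ of $\varepsilon$.

Write $\Lambda_j=H_{1j}(\varepsilon_0)$. Then $\tilde a_j$ minimizes
$$
\eta^{-1}(\Lambda_j-t_0)\,a(x_0)+\eta^{-1/2}\langle w,a\rangle+O(1).
$$
By Lemma A3, it converges to $a^-$ when $\Lambda_j>t_0$, and to $a^+$ when $\Lambda_j<t_0$. Since $\chi$ is bounded for $\nu\ge\nu_0$,
$$
I_j\to\|a^--a^+\|^2\,E\big[\chi(\kappa_1\lambda^{-2}\Lambda_j,\nu_0)\,1\{\Lambda_j>t_0\}\big].
$$
On the event $\Lambda_j>t_0$, the first argument of $\chi$ exceeds $c+1>c+\nu_0$. The limit is therefore negative by (A8).

Fix $\eta$ so small that every $I_j$ is negative. By (A9), any sufficiently large fixed $s$ gives (A6). This completes the proof of Theorem 2. ∎

## A3. Proofs of Corollaries 1 and 2

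*Proof of Corollary 1.* Suppose that the conclusion fails. Then there are $h^{(0)},\ldots,h^{(p+1)}\in\mathcal H_z$ such that $1,h^{(1)}-h^{(0)},\ldots,h^{(p+1)}-h^{(0)}$ are linearly independent. They remain so on some finite set $S$.

By Theorem 2, the centered restrictions of $\mathcal H_z$ to $S$ form a convex set. This set therefore contains a simplex of dimension $p+1$. It is also a Lipschitz image of a subset of $\mathbb R^p$, so its Hausdorff dimension is at most $p$, a contradiction. ∎

*Proof of Corollary 2.* A Lipschitz model is compact in the supremum norm, and hence so is its closed convex hull. This gives Condition 1(i).

If a uniformly bounded class has $L_2(Q)$ covering numbers at most $C\epsilon^{-p}$, then its closed convex hull has log covering numbers at most $C'\epsilon^{-2p/(p+2)}$, with $C'$ free of $Q$ (van der Vaart and Wellner 1996, Theorem 2.6.9). Since $2p/(p+2)<2$, Condition 1(ii) holds, and Theorem 2(i) gives robustness.

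For $J=1$, each term of $\hat V$ is a minimum over the working model, so it cannot increase when the model is enlarged. ∎

## A4. Proof of Theorem 3

First, we find all population minimizers. Consider $72$ units of one group, in the stated proportions, and the linear regression of $|W|$ on $e^{\beta W}$ with an intercept. The centered sum of squares of $|W|$ is $14$, which is also the residual sum of squares when $\beta=0$.

For $\beta\ne0$, put $y=2\cosh\beta-2>0$. Summing over the $72$ units gives
$$
\begin{gathered}
\sum(e^{\beta W}-1)=y(y+8),\qquad \sum|W|(e^{\beta W}-1)=2y(y+6),\\
\sum(e^{\beta W}-1)^2=y(y^3+8y^2+22y+16).
\end{gathered}
$$
Since $\sum|W|=12$, the centered cross product is $y(11y+64)/6$. The centered sum of squares of the regressor is $yQ(y)/72$, where
$$
Q(y)=71y^3+560y^2+1520y+1152 .
$$
The residual sum of squares is therefore
$$
14-\frac{2y(11y+64)^2}{Q(y)}=\frac{19}{2}+\frac{(y-4)^2(155y+648)}{2Q(y)} .
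$$
Its minimum is attained only at $y=4$, that is, at $\beta=\pm\beta_*$, where $\beta_*>0$ and $\cosh\beta_*=3$. For both signs, the slope and the intercept equal $1/16$.

The overall residual variance is at least the average of the within-group residual variances. Hence its minimizers are exactly the $2^d$ points
$$
\theta_0=-\log16,\qquad \beta_l=\varsigma_l\beta_*,\qquad \varsigma\in\{-1,1\}^d,
$$
all of which are interior to $[-3,3]^{d+1}$. The corresponding residuals are $e_\varsigma=u-\sum_l\varsigma_lo_l$, where
$$
u=|W|-\frac{1+\cosh(\beta_*W)}{16},\qquad o_l=1\{\text{group }l\}\,\frac{\sinh(\beta_*W)}{16}.
$$

Second, we evaluate (3). We have $e_\varsigma^2=u^2+\sum_lo_l^2-2\sum_l\varsigma_luo_l$. Thus the treatment arm selects $\varsigma_l=\operatorname{sign}G(uo_l)$, and the choice is almost surely unique.

The function $u$ is even in $W$. The functions $o_l$ and $uo_l$ are odd in $W$ and supported on group $l$. Hence $G(u)$ and the $d$ pairs $\{G(o_l),G(uo_l)\}$ are mutually independent.

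At $|W|=0,1,2$, the values of $16u$ are $-2,12,14$, and those of $\sinh^2(\beta_*W)$ are $0,8,288$. With $\sigma_1^2=19/144$, this gives $\langle o_l,uo_l\rangle>0$ and
$$
\frac{\|u\|^2}{\sigma_1^2}=\frac{1484}{2014},\qquad
\frac{\|o_l\|^2}{\sigma_1^2}=\frac{530}{2014\,d},\qquad
\frac{\langle o_l,uo_l\rangle^2}{\sigma_1^2\|uo_l\|^2}=\frac{529}{2014\,d}.
$$
Consequently,
$$
\frac{\varsigma_lG(o_l)}{\sigma_1}=\frac{23|\zeta_l|+\zeta_l'}{(2014\,d)^{1/2}},
$$
where all the $\zeta_l$ and $\zeta_l'$ are independent standard Normal variables, independent of $G(u)$.

In case (i), the control arm selects $-\varsigma$, because $\kappa_0<0$. Therefore
$$
T=\Big\{G(u)-(r_0-r_1)\sum_l\varsigma_lG(o_l)\Big\}\Big/\sigma_1,
$$
which is distributed as $T_{d,\,r_0-r_1}$. In case (ii), $\mathcal E_0=\{0\}$. Therefore $T=r_0^{1/2}G(e_\varsigma)/\sigma_1$, which is distributed as $r_0^{1/2}T_{d,1}$. Theorem 1 gives both limits.

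Finally, $E|\zeta_l|=(2/\pi)^{1/2}$ gives the mean $\mu_d$. In both cases, the limit has a continuous distribution and is a $1$-Lipschitz function of $(\zeta_0,\ldots,\zeta_d)$. By the Gaussian concentration inequality, it deviates from its mean by at least $t$ in a given direction with probability at most $e^{-t^2/2}$. Taking $t=|\mu_d|-c$ gives the coverage bound. ∎

## A5. Proof of Theorem 4

Given the covariates of a population, let $K_z$ be the closed set of centered vectors $(h(X_i))_i$, $h\in\mathcal H_z$. Put
$$
A=r_0K_1,\qquad B=-r_1K_0,\qquad y=r_0y_1,\qquad y'=-r_1y_0 .
$$
Let $p$ be the nearest point to $y$ in $A$, and $p'$ the nearest point to $y'$ in $B$. Then
$$
r_1r_0V=\|(y-p)-(y'-p')\|_N^2,\qquad r_1r_0V_{\rm un}=\|y-y'\|_N^2 .
$$

First, suppose that the stated condition holds, so that $A=B$ is convex. The projection inequalities are $\langle y-p,p'-p\rangle\le0$ and $\langle y'-p',p-p'\rangle\le0$. Adding them shows that $(y-p)-(y'-p')$ has a nonnegative inner product with $p-p'$. Hence
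$$
\|y-y'\|_N^2\ge\|(y-p)-(y'-p')\|_N^2+\|p-p'\|_N^2,
$$
and $V\le V_{\rm un}$.

Second, suppose that the condition fails for some $S$. Take one unit at each point of $S$, so that $y$ and $y'$ can be any centered vectors. There are two cases.

If $A\ne B$, their distance functions differ on a nonempty open set. By (F2), this set contains a point $y$ with unique nearest points in both $A$ and $B$, and these nearest points differ. Taking $y'=y$ gives $V>0=V_{\rm un}$.

If $A=B$ is not convex, use (F1) to find a point $m$ with two nearest points $p\ne p'$. For $0<\epsilon<1$, let $y=m+\epsilon(p-m)$ and $y'=m+\epsilon(p'-m)$. The closed ball centered at $y$ through $p$ lies inside the closed ball centered at $m$ through $p$, and meets its boundary only at $p$. Thus $p$ is the unique nearest point to $y$, and likewise $p'$ is the unique nearest point to $y'$. It follows that $V/V_{\rm un}=(1-\epsilon)^2/\epsilon^2$, which is unbounded as $\epsilon\to0$.

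Finally, let $\mathcal H_1(S)=\mathcal H_0(S)=K$ be closed and convex, and put $\rho=r_1/r_0$. Condition (4) reads $K=-\rho K$, which is symmetry about zero when $\rho=1$.

When $\rho\ne1$, it implies $K=\rho^{2n}K$ for every integer $n$. Closedness then gives $0\in K$, and convexity makes $K$ a cone. Hence $K=-K$, and $K$ is a linear space. Conversely, every linear space satisfies (4). ∎
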